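# A Short Proof of Convergence for Fresh Sketching in Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Column sampling makes wide ridge regression cheaper by estimating the Gram matrix, and residual correction turns that estimate into an accurate solver. Ma, Li and Drineas recently proved that, if the sample is redrawn at each step, leverage score and ridge leverage score sampling converge geometrically at sketch sizes free of logarithmic factors. They analyze the two distributions separately, each through its own perturbation formula for the sketched inverse. *We give one short proof of both theorems that needs neither formula.* It uses a one-line identity for the dual error and the variance of a sample mean. The proof recovers the leverage score bound exactly, improves the ridge leverage and residual-aware bounds, and shows that sampling by squared column norms meets both the leverage and the ridge leverage guarantees.

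## 1 Introduction

Many randomized regression solvers replace a large matrix by a small random estimate and then iterate to remove the resulting error. Their analyses usually express the estimate in a basis adapted to the data and study its inverse as a perturbation. This is well suited to a sketch that is accurate in all directions. A sketch that is used once and discarded need not be that accurate, which suggests a question:

> *Does the analysis of a fresh sketch need a perturbation formula at all?*

We consider this question for ridge regression. For $A\in\mathbb R^{n\times d}$ with $n\ll d$, $b\in\mathbb R^n$ and $\lambda>0$, the goal is to compute

$$
x^\star=\arg\min_{x\in\mathbb R^d}\big\{\|Ax-b\|^2+\lambda\|x\|^2\big\}=A^\top(AA^\top+\lambda I)^{-1}b. \tag{1}
$$

Chowdhury et al. (2018) solve (1) by residual correction with a single column sample. To contract the error by $\varepsilon$ per step, they sample $O(\varepsilon^{-2}n\log n)$ columns by leverage scores. Kacham and Woodruff (2022) study the same solver with refreshed oblivious sketches. Ma, Li and Drineas (2026), cited below as MLD, prove that refreshing a column sample removes the logarithm. With $\kappa=\|A\|^2/\lambda$ and effective degrees of freedom $d_\lambda$, their main results (Theorems 3.3 and 4.3 of MLD) show that

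$$
s\ge\frac{\kappa^2(n-1)}{\varepsilon^2}\qquad\text{and}\qquad s\ge\frac{(1+\kappa)^2d_\lambda}{\varepsilon^2}
$$

columns per step suffice for leverage and ridge leverage sampling, respectively.

Most of the work in those proofs is deterministic. For leverage scores, MLD import an error formula from Chowdhury et al., prove a commutation identity between two families of perturbed inverses, and derive a matrix product for the final error. For ridge leverage scores, they import a second formula, in a differently scaled basis, and bound a second perturbed inverse. Appendix A discusses these and other related arguments.

Our starting point is that *the sketched system can be dealt with before the scores are introduced*. In the original coordinates, the new dual error solves a linear system whose right side is the sketching error applied to the previous primal error. The matrix of that system is at least $\lambda I$, and nothing else about it is needed. The sampling distribution enters afterwards, through a comparison of two norms.

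**Our contributions.**

1. **One proof covers both sampling rules.** Theorem 3.3 contains Theorems 3.3 and 4.3 of MLD, with their mean square, high probability and sample size statements. The single identity (4) replaces both imported formulas, the commutation identity and the product formula. The complete proof is in Appendices B.1 and B.2 and relies on no lemma from earlier work.

2. **The shorter argument gives more.** The ridge leverage factor $(1+\kappa)^2$ becomes $\kappa(1+\kappa)$, and the same holds in the general theorem for residual-aware distributions (Theorem 4.1). Squared column norm sampling, which requires no score computation, satisfies a bound at least as good as those for leverage and ridge leverage sampling.

*Remark.* The probabilistic steps (a variance calculation, conditioning and Markov's inequality) are those of MLD. Pairing a lower bound on a sampled Hessian with its variance along the current error goes back at least to Bollapragada et al. (2019). What we add is to close that recursion in the primal norm and to reduce each sampling rule to a norm comparison.

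## 2 Problem setup and iterative solver

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $M_{i*}$ and $M_{*i}$ for the $i$th row and column of $M$. As in MLD, $A$ has full row rank and $d>n>1$. Its thin singular value decomposition is $A=U\Sigma V^\top$, with singular values $\sigma_{\max}=\sigma_1\ge\dots\ge\sigma_n=\sigma_{\min}>0$. Put

$$
\kappa=\frac{\sigma_{\max}^2}{\lambda},\qquad
\Sigma_\lambda=\Sigma(\Sigma^2+\lambda I)^{-1/2},\qquad
w_i=\|(V\Sigma_\lambda)_{i*}\|^2,\qquad
d_\lambda=\sum_i w_i=\|\Sigma_\lambda\|_F^2 .
$$

**Column sampling.** To form a sketch $S\in\mathbb R^{d\times s}$, draw indices $i_1,\dots,i_s$ independently from a distribution $p$ on $\{1,\dots,d\}$. Column $k$ of $S$ has the entry $1/\sqrt{sp_{i_k}}$ in row $i_k$ and zeros elsewhere. The leverage score (LS), ridge leverage score (RLS) and squared column norm (CN) rules are

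$$
p_i^{\rm ls}=\frac{\|V_{i*}\|^2}{n},\qquad
p_i^{\rm rls}=\frac{w_i}{d_\lambda},\qquad
p_i^{\rm cn}=\frac{\|A_{*i}\|^2}{\|A\|_F^2}.
$$

Each of these vanishes only when $A_{*i}=0$. Throughout, sums with $p_i$ in a denominator run over the indices with $p_i>0$.

**Residual correction.** Fix sketch sizes $s_1,\dots,s_t$ and set $b^{(1)}=b$. Step $j$ draws a new sketch $S_j$ of size $s_j$ and computes

$$
\begin{aligned}
H_j&=AS_jS_j^\top A^\top+\lambda I, & y^{(j)}&=H_j^{-1}b^{(j)},\\
\widetilde x^{(j)}&=A^\top y^{(j)}, & b^{(j+1)}&=b^{(j)}-\lambda y^{(j)}-A\widetilde x^{(j)} .
\end{aligned}\tag{2}
$$

The output is $\widehat x^\star=\sum_{j=1}^t\widetilde x^{(j)}$. This is the iteration in Algorithm 1 of MLD. We write $\mathbb E_{j-1}$ for expectation conditional on all randomness that precedes $S_j$.

**Dual and primal errors.** With $K=AA^\top+\lambda I$, define for $j=0,\dots,t$

$$
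u_j=K^{-1}b-\sum_{\ell=1}^{j}y^{(\ell)},\qquad e_j=A^\top u_j. \tag{3}
$$

Thus $e_0=x^\star$ and $e_t=x^\star-\widehat x^\star$.

## 3 Leverage and Ridge Leverage Sampling

Say that a matrix $B$ with $d$ columns *dominates* $A$ if $\|Av\|\le\|Bv\|$ for all $v\in\mathbb R^d$. We need two lemmas, neither of which refers to a particular sampling rule.

**Lemma 3.1 (Error identity).** *For any sketches in (2) and $j=1,\dots,t$,*

$$
H_ju_j=A(S_jS_j^\top-I)e_{j-1}. \tag{4}
$$

*Hence, for every $B$ that dominates $A$,*

$$
\|e_j\|\le\frac{\sigma_{\max}}{\lambda}\,\|B(S_jS_j^\top-I)e_{j-1}\|. \tag{5}
$$

**Lemma 3.2 (Variance).** *Fix a matrix $B$ with $d$ columns and a vector $x\in\mathbb R^d$. Let $S$ be a sketch of size $s$ with $p_i>0$ whenever $x_i\ne0$. Then*

$$
\mathbb E\|B(SS^\top-I)x\|^2=\frac1s\Big(\sum_i\frac{x_i^2\|B_{*i}\|^2}{p_i}-\|Bx\|^2\Big). \tag{6}
$$

Both are proved in Appendix B.1. The second is the standard variance formula for a sampled matrix product (Drineas et al., 2006). When $p_i=\|B_{*i}\|^2/\|B\|_F^2$, the sum in (6) is just $\|B\|_F^2\|x\|^2$. Each of the three rules has this form for some $B$ that dominates $A$, and this yields the main theorem.

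**Theorem 3.3 (Convergence with fresh sketches).** *Run (2) with independent sketches drawn by one of the three rules, and let*

$$
\gamma=\begin{cases}
\kappa^2(n-1)&\text{for LS},\\
\kappa(1+\kappa)\,d_\lambda&\text{for RLS},\\
\kappa\,(\|A\|_F^2-\sigma_{\min}^2)/\lambda&\text{for CN}.
\end{cases}
$$

*Then, for all sketch sizes,*

$$
\mathbb E\|\widehat x^\star-x^\star\|^2\le\Big(\prod_{j=1}^t\frac{\gamma}{s_j}\Big)\|x^\star\|^2. \tag{7}
$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\widehat x^\star-x^\star\|\le\delta^{-1/2}\Big(\prod_{j=1}^t\sqrt{\frac{\gamma}{s_j}}\Big)\|x^\star\|. \tag{8}
$$

*In particular, if $\varepsilon\in(0,1)$ and every $s_j\ge\gamma/\varepsilon^2$, the right sides of (7) and (8) are at most $\varepsilon^{2t}\|x^\star\|^2$ and $\delta^{-1/2}\varepsilon^t\|x^\star\|$.*

The proof, in Appendix B.2, squares (5), applies (6) conditionally, and iterates. The LS case is Theorem 3.3 of MLD, including the constant $n-1$. The RLS case implies their Theorem 4.3, which has the larger factor $c_\lambda^2=(1+\kappa)^2$ in place of $\kappa(1+\kappa)$.

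**Sampling without scores.** The CN value of $\gamma$ never exceeds the other two, because

$$
\|A\|_F^2-\sigma_{\min}^2\le(n-1)\sigma_{\max}^2
\qquad\text{and}\qquad
\|A\|_F^2\le(\sigma_{\max}^2+\lambda)\,d_\lambda .
$$

It is also at most $\kappa^2$ times the stable rank $\|A\|_F^2/\|A\|^2$. Both sample size guarantees can therefore be met with probabilities computed in one pass over $A$. This compares upper bounds, and does not imply that CN has the smallest error on a given problem.

## 4 Residual-Aware Sampling

MLD also let the probabilities depend on the solution $A^\top K^{-1}b^{(j)}$ of the current residual problem, which is our $e_{j-1}$. The same two lemmas cover this setting.

Let $p^{(j)}$ be determined by the randomness preceding $S_j$, possibly including a pilot sketch. Conditionally on that randomness, $S_j$ consists of $s_j$ independent draws from $p^{(j)}$. Assume that $p_i^{(j)}>0$ whenever $(e_{j-1})_i\neq0$. The variance factor of MLD is

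$$
R_j=\frac{1}{d_\lambda\|e_{j-1}\|^2}\sum_i\frac{(e_{j-1})_i^2\,w_i}{p_i^{(j)}},
$$

with $R_j=1$ if $e_{j-1}=0$. It is positive, since $w_i=0$ forces $A_{*i}=0$ and hence $(e_{j-1})_i=0$.

**Theorem 4.1 (Residual-aware convergence).** *Let $\gamma=\kappa(1+\kappa)d_\lambda$. Then*

$$
\mathbb E\left[\frac{\|\widehat x^\star-x^\star\|^2}{R_1\cdots R_t}\right]\le\Big(\prod_{j=1}^t\frac{\gamma}{s_j}\Big)\|x^\star\|^2. \tag{9}
$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\widehat x^\star-x^\star\|\le\delta^{-1/2}\Big(\prod_{j=1}^t\sqrt{\frac{\gamma R_j}{s_j}}\Big)\|x^\star\|. \tag{10}
$$

*If a constant $\bar R$ bounds $R_j$ whenever $e_{j-1}\ne0$, the conclusions of Theorem 3.3 hold with $\gamma\bar R$ in place of $\gamma$.*

The proof is in Appendix B.3. This is Theorem F.2 of MLD, again with $(1+\kappa)^2$ reduced to $\kappa(1+\kappa)$.

**Oracle and mixture rules.** Write $x=e_{j-1}\ne0$. The oracle rule of MLD, $p_i^{(j)}\propto|x_i|\sqrt{w_i}$, has

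$$
R_j=\frac{\big(\sum_i|x_i|\sqrt{w_i}\big)^2}{d_\lambda\|x\|^2}\le1
$$

by Cauchy–Schwarz. A mixture with $p_i^{(j)}\ge\alpha w_i/d_\lambda$ has $R_j\le1/\alpha$. The convergence bounds of MLD for the oracle, pilot and mixture rules are thus instances of Theorem 4.1.

## 5 Conclusion

The main convergence theorems for fresh column sampling follow from identity (4), the bound $H_j\succeq\lambda I$, and the variance of a sample mean. The scores serve only to select a matrix that dominates $A$. This explains why one argument handles both distributions, and why column norms obey the same bounds.

As in MLD, the sample sizes in these theorems grow with $\kappa$ and are most useful when $\kappa$ is moderate. MLD also prove supplementary results on embedding events and algorithmic bias (their Theorems E.2, E.3 and F.3), which use matrix concentration. The main theorems do not depend on those results, and we have not treated them.

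## Appendix A. Related work

**Fresh sketches for ridge regression.** MLD is the closest work, and the only earlier proof of these theorems that we know. Its leverage score proof uses Lemma 11 of Chowdhury et al. (2018) and its own Lemmas D.2, E.1, 3.1 and 3.2. Its ridge leverage proof uses Lemma 5 of Chowdhury et al. and its own Lemmas D.2, 4.1 and F.1. Our Lemma 3.1 replaces the deterministic part of both chains, and our Lemma 3.2 is their common variance calculation. The factors $R_j$, and the device of dividing by their product, are due to MLD.

Kacham and Woodruff (2022, Lemma 3.3) had already reduced the one-step error to a sketched matrix-vector product. They work in singular coordinates and control the inverse with a constant-accuracy subspace embedding. For independent column sampling, such an embedding needs order $n\log n$ columns in the worst case.

**Hessian sketching and subsampled Newton methods.** Iteration (2) is an iterative Hessian sketch (Pilanci and Wainwright, 2016) for the dual objective $\frac12y^\top Ky-b^\top y$. This duality is developed by Wang et al. (2017).

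Bollapragada et al. (2019, Lemmas 2.2 and 2.3 in the arXiv version) bound the error after a subsampled Newton step using the least eigenvalue of the sampled Hessian and the variance of a Hessian-vector product. Applied to the dual, their result controls the first moment of $\|u_j\|$. Converting it to a relative bound on $\|e_t\|$ by norm equivalence loses a factor $\sigma_{\max}/\sigma_{\min}$, so it does not give Theorem 3.3. Identity (4) is the same Newton error equation, written to show that its right side depends on $u_{j-1}$ only through $e_{j-1}$. That is what avoids the loss.

**Sampling by column norms.** Squared norm sampling and its variance analysis are classical (Frieze et al., 2004; Drineas et al., 2006). Li and Niu (2022) use these probabilities for the pilot step of an iterative ridge solver. Their ideal rule $p_i\propto|x_i|\,\|A_{*i}\|$ minimizes (6) for $B=A$, while the oracle rule of MLD minimizes it for $B$ proportional to $\Sigma_\lambda V^\top$.

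## Appendix B. Proofs

### B.1 Error identity and variance

**Proof of Lemma 3.1.** The residual update in (2) is $b^{(j+1)}=b^{(j)}-Ky^{(j)}$, so $b^{(j)}=Ku_{j-1}$ by (3). Since $u_j=u_{j-1}-H_j^{-1}b^{(j)}$,

$$
H_ju_j=(H_j-K)u_{j-1}=A(S_jS_j^\top-I)A^\top u_{j-1},
$$

which is (4). Because $H_j\succeq\lambda I$,

$$
\|e_j\|\le\sigma_{\max}\|u_j\|\le\frac{\sigma_{\max}}{\lambda}\|H_ju_j\|.
$$

Substituting (4) and using that $B$ dominates $A$ gives (5). ∎

**Proof of Lemma 3.2.** The vector $BSS^\top x$ is the average of $s$ independent copies of $z=x_iB_{*i}/p_i$, where $i\sim p$. We have $\mathbb Ez=Bx$ and $\mathbb E\|z\|^2=\sum_ix_i^2\|B_{*i}\|^2/p_i$. The variance of the average is $(\mathbb E\|z\|^2-\|\mathbb Ez\|^2)/s$, which is (6). ∎

### B.2 Convergence for the three rules

**Proof of Theorem 3.3.** Choose $B$ and $\beta$ as follows.

| Rule | $B$ | $\Vert B\Vert_F^2$ | $\beta$ |
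|---|---|---|---|
| LS | $\sigma_{\max}V^\top$ | $n\sigma_{\max}^2$ | $\sigma_{\max}$ |
| RLS | $\sqrt{\sigma_{\max}^2+\lambda}\;\Sigma_\lambda V^\top$ | $(\sigma_{\max}^2+\lambda)d_\lambda$ | $0$ |
| CN | $\Sigma V^\top$ | $\Vert A\Vert_F^2$ | $\sigma_{\min}$ |

In each row, $p_i=\|B_{*i}\|^2/\|B\|_F^2$, and $B=DV^\top$ for a diagonal $D$ with $D_{kk}\ge\max(\sigma_k,\beta)$. Since $\|Av\|=\|\Sigma V^\top v\|$, the matrix $B$ dominates $A$. The vector $e_{j-1}=A^\top u_{j-1}$ lies in the range of $V$, so $\|Be_{j-1}\|\ge\beta\|e_{j-1}\|$.

The vector $e_{j-1}$ is also fixed before $S_j$ is drawn, and it vanishes wherever $p_i=0$. Hence (5) and (6) give

$$
\mathbb E_{j-1}\|e_j\|^2\le\frac{\sigma_{\max}^2}{\lambda^2}\cdot\frac{\|B\|_F^2-\beta^2}{s_j}\,\|e_{j-1}\|^2=\frac{\gamma}{s_j}\|e_{j-1}\|^2 .
$$

Take expectations and iterate from $e_0=x^\star$ to $e_t=x^\star-\widehat x^\star$ to obtain (7). Markov's inequality for $\|e_t\|^2$ gives (8), and $\gamma/s_j\le\varepsilon^2$ gives the last assertion. ∎

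### B.3 Convergence for residual-aware rules

**Proof of Theorem 4.1.** Take $B$ from the RLS row above, so that $\|B_{*i}\|^2=(\sigma_{\max}^2+\lambda)w_i$. Apply (5), and apply (6) conditionally with $p=p^{(j)}$, dropping its negative term. By the definition of $R_j$,

$$
\mathbb E_{j-1}\|e_j\|^2\le\frac{\gamma R_j}{s_j}\|e_{j-1}\|^2. \tag{11}
$$

The positive numbers $R_1,\dots,R_j$ are determined before $S_j$ is drawn. Therefore

$$
\mathbb E_{j-1}\left[\frac{\|e_j\|^2}{R_1\cdots R_j}\right]\le\frac{\gamma}{s_j}\cdot\frac{\|e_{j-1}\|^2}{R_1\cdots R_{j-1}} .
$$

Iterating gives (9), and Markov's inequality gives (10). For the last assertion, replace $R_j$ by $\bar R$ in (11), which is also valid when $e_{j-1}=0$, and conclude as in Appendix B.2. ∎
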